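\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[a4paper,hscale=0.7,vscale=0.75,centering]{geometry}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\EE}{\mathcal{E}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\nr}[2]{\|#1\|_{L^{#2}(\P)}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\ent}{Ent}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{coroll}[prop]{Corollary}
\newtheorem{lemma}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[prop]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Sequential MCMC at arbitrary intensity]{Time-uniform error bounds for
sequential Markov chain Monte Carlo methods at arbitrary intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Eberle and Marinelli bounded the error of a particle approximation of evolving
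probability measures when the intensity of the Markov chain moves exceeds a
threshold. The threshold grows with the time horizon and with the oscillation of
the logarithmic time derivative of the measures. We remove it. Under a
logarithmic Sobolev inequality, the mean square error of the empirical measure
of $N$ particles is at most $C\exp(C\kappa^2)/N$. This holds for every intensity
and every $N$, uniformly in time and over the unit ball of $L^p$, for any $p>2$.
Here $\kappa$ is the ratio of a sub-Gaussian norm of the logarithmic derivative
to the log Sobolev rate of the moves. The dependence on $\kappa$ is optimal up
to the value of $C$. At high intensity a spectral gap suffices. For a product
model in dimension $d$ and intensity $\lambda\ge1$, the logarithm of the number
of particles needed for a fixed small error is of exact order $1+d/\lambda^2$.
\end{abstract}

\maketitle

\section{Introduction}

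\subsection{Evolving probability measures}
Let $S$ be a finite set, and let $\mu_t$, $t\in[0,t_0]$, be strictly positive
probability measures on $S$ that are continuously differentiable in $t$. We want
to approximate the integrals $\mu_t(f)=\sum_xf(x)\mu_t(x)$, given the ability to
sample from $\mu_0$. The motion of the measures is described by the functions
\[
H_t(x):=-\frac{\partial}{\partial t}\log\mu_t(x),
\]
which satisfy $\mu_t(H_t)=0$. In applications $\mu_t$ is known up to
normalization, and so $H_t$ is known up to an additive constant. We write
$\|f\|_{p,t}$ for the norm of $f$ in $L^p(\mu_t)$ and set
$\osc(f)=\max f-\min f$. The cardinality of $S$ enters none of our bounds.

\subsection{The particle system approximation}
Let $\L_t$ be Markov generators on $S$, continuous in $t$, such that
$\mu_t(x)\L_t(x,y)=\mu_t(y)\L_t(y,x)$. Their Dirichlet forms are
\[
\EE_t(f)=-\mu_t(f\L_tf)=\frac12\sum_{x,y}\mu_t(x)\L_t(x,y)(f(y)-f(x))^2 .
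\]
Let $\lambda_t>0$ be a continuous function, called the intensity. We use the
particle system of Eberle and Marinelli \cite{EM}, which is a variant of that of
Del Moral and Miclo \cite{DMM}. It is the Markov process
$X_t=(X_t^1,\dots,X_t^N)$ on $S^N$ with initial law $\mu_0^{\otimes N}$ and
generator
\begin{equation}\label{eq:gen}
\L_t^N\varphi(x)=\lambda_t\sum_{i=1}^N\L_t^{(i)}\varphi(x)
+\frac1N\sum_{i,j=1}^N\big(H_t(x_i)-H_t(x_j)\big)^+
\big(\varphi(x^{i\to j})-\varphi(x)\big).
\end{equation}
Here $\L_t^{(i)}$ acts on the $i$-th coordinate, and $x^{i\to j}$ is obtained
from $x$ by replacing $x_i$ with $x_j$. The measure $\mu_t$ is estimated by
$\eta_t^N$ or by $\nu_t^N$, where
\[
\eta_t^N=\frac1N\sum_{i=1}^N\delta_{X_t^i},\qquad
W_t=\exp\Big(-\int_0^t\eta_s^N(H_s)\,ds\Big),\qquad
\nu_t^N=W_t\,\eta_t^N .
\]
The estimator $\nu_t^N$ is unbiased, and $W_t-1$ is the relative error of the
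usual estimator of the normalizing constant. As in \cite{EM}, we set
\[
\varepsilon_t^{N,p}:=\sup\Big\{\E\big[|\nu_s^N(f)-\mu_s(f)|^2\big]\;\Big|\;
s\in[0,t],\ \|f\|_{p,s}\le1\Big\}.
\]

\subsection{Quantitative convergence bounds}
Let $\gamma_t$ be the best constant in the logarithmic Sobolev inequality
$\ent_{\mu_t}(f^2)\le2\gamma_t\EE_t(f)$, where
$\ent_\mu(g)=\mu(g\log g)-\mu(g)\log\mu(g)$. Put $\omega=\sup_s\osc(H_s)$ and
$K_t(q)=\int_0^t\|H_s\|_{q,s}\,ds$. The main bound of Eberle and Marinelli
\cite[Theorem 2.6]{EM} states that, for $q>6$ and $4q/(q-2)<p<q$,
\begin{equation}\label{eq:EM}
\varepsilon_t^{N,p}\le(2+8K_t(2))\,N^{-1}\big(1+16K_t(q)N^{-1}\big),
\end{equation}
provided $N\ge40\max(K_{t_0}(q),1)$ and
\begin{equation}\label{eq:EMcond}
\lambda_s\ge\max\Big(\frac p4A_s+\frac{p(p+3)}4\,t_0B_s,\ c(p,q)\,\omega\gamma_s\Big)
\qquad\text{for all }s\in[0,t_0].
\end{equation}
Here $A_s$ and $B_s$ are weighted Poincar\'e constants, and $c(p,q)>2$. For
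product measures in dimension $d$, this leads to $N$ and $\lambda$ of order $d$
and to a total effort of order $d^3$.

Later work has gone in three main directions.
\begin{itemize}
\item Schweizer \cite{Sch} and Lee and Santana-Gijzen \cite{LS} developed the
$L^p$ approach in discrete time and for multimodal measures. They assume bounded
density ratios and sufficiently many moves per step, and their errors grow with
the number of steps.
\item Marion, Mathews and Schmidler \cite{MMS} and Le Fay, Chopin and Vihola
\cite{LCV} only need a $\chi^2$ bound between consecutive measures. They treat
bounded test functions and normalizing constants. At each step the chains must
be run close to equilibrium, to an accuracy that depends on the numbers of steps
and particles. For tempering of log-concave measures they obtain, up to
logarithms, a cost of $\sqrt d$ mixing times per particle. The limit
$d\to\infty$ for product measures is studied in \cite{BCJ} and, in an idealized
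model for the weights, in \cite{SBCD}. The latter paper also exhibits a regime
in which exponentially many particles are needed.
\item Bounds that are uniform in time are known under stability assumptions in
the supremum norm, see \cite{DMM,Rou,CC,JR}. Del Moral, Gerber and Jasra
\cite{DGJ} recently proved them for time-homogeneous models with unbounded
potentials, under Lyapunov and local minorization conditions. The constants in
such assumptions are hard to control in high dimension.
\end{itemize}
These results leave open what functional inequalities imply when the moves are
too slow to bring the particles close to equilibrium. In that regime resampling
is not a small correction.

We show that a logarithmic Sobolev inequality gives an error bound at
\emph{every} intensity. Condition \eqref{eq:EMcond} and the lower bound on $N$
are dropped, the oscillation of $H_t$ is replaced by a sub-Gaussian norm, and
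the range $p>4$ becomes $p>2$. The bound for $\eta_t^N$ is uniform in time. Slow
moves cost a factor $\exp(C\kappa^2)$, and a lower bound shows that this cost
cannot be avoided.

The proof has two main steps. The first is an $L^r$ bound on the density of a
single particle, under both $\P$ and the measure tilted by $W_t^2$, which is
uniform in $N$ and $t$. It replaces the recursive estimate of
$\varepsilon_t^{N,p}$ in \cite{EM}. The second is that the Feynman--Kac
propagator forgets its terminal condition at every intensity. We deduce this
from a reverse hypercontractive estimate.

\subsection{Outline}
Section \ref{sec:main} contains the results and examples. The estimates for the
propagators are proved in Section \ref{sec:prop}, and those for a single
particle in Section \ref{sec:one}. They are combined in Section \ref{sec:upper}.
The lower bounds are proved in Section \ref{sec:lower}.

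\section{Main results}\label{sec:main}

We fix a continuous function $a:[0,t_0]\to(0,\infty)$, which will be a lower
bound for the relaxation rate of $\lambda_t\L_t$, and a constant $\kappa\ge0$.
We set
\[
D_t:=\int_0^t\frac{\|H_s\|_{3,s}^2}{a_s}\,ds .
\]

\subsection{Non-asymptotic bounds from log Sobolev inequalities}
Our main assumption is that for all $t\in[0,t_0]$, $f:S\to\R$ and $\xi\in\R$,
\begin{equation}\tag{LS}\label{LS}
a_t\ent_{\mu_t}(f^2)\le2\lambda_t\EE_t(f)
\qquad\text{and}\qquad
\mu_t\big(e^{\xi H_t/a_t}\big)\le e^{\kappa^2\xi^2/2}.
\end{equation}
The first inequality says that $a_t\le\lambda_t/\gamma_t$. The second one holds
for some finite $\kappa$ by Hoeffding's lemma, and $\kappa$ is not assumed to be
small.

\begin{thm}\label{thm:LS}
Let $2\le m<p<\infty$. There is a constant $C$, depending only on $m$ and $p$,
with the following property. Suppose that \eqref{LS} holds, and let
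$\Lambda=C\exp(C\kappa^2)$. Then for all $N\ge1$, $t\in[0,t_0]$ and $f:S\to\R$,
\begin{equation}\label{eq:eta}
\nr{\eta_t^N(f)-\mu_t(f)}{m}\le\frac{\Lambda}{\sqrt N}\,\|f\|_{p,t}
\end{equation}
and
\begin{equation}\label{eq:nu}
\varepsilon_t^{N,p}\le\exp\Big(\frac{1+\Lambda(\kappa+D_t)}N\Big)-1 .
\end{equation}
\end{thm}

The proof is given in Section \ref{sec:upper}.

\begin{rmk}
Suppose that $\omega>0$ and $\lambda_s\ge2n\omega\gamma_s$ for some $n\ge1$.
Condition \eqref{eq:EMcond} implies this with $n=1$. By Hoeffding's lemma,
\eqref{LS} holds with $a_t=2n\omega$ and $\kappa=1/(4n)$. Since
$\|H_s\|_{3,s}^2\le\|H_s\|_{2,s}\|H_s\|_{6,s}$, we have $D_t\le K_t(2)/(2n)$.
Hence, for every $p>2$ and $N\ge1$,
\[
\varepsilon_t^{N,p}\le\exp\Big(\frac1N+C_p\,\frac{1+K_t(2)}{nN}\Big)-1 .
\]
For $n=1$ and $N$ as in \cite{EM}, this gives \eqref{eq:EM} up to a factor that
depends only on $p$. Unlike \eqref{eq:EM}, it continues to improve as the
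intensity grows. We do not evaluate $C_p$, so \eqref{eq:EM} may be numerically
smaller for moderate $n$.
\end{rmk}

\subsection{Non-asymptotic bounds from Poincar\'e inequalities}
At high intensity no logarithmic Sobolev inequality is needed. Consider the
assumption that for all $t\in[0,t_0]$ and $f:S\to\R$,
\begin{equation}\tag{P}\label{P}
a_t\var_{\mu_t}(f)\le\lambda_t\EE_t(f)
\qquad\text{and}\qquad \osc(H_t)\le\kappa a_t .
\end{equation}

\begin{thm}\label{thm:P}
Let $2\le m<p<\infty$. There are constants $\kappa_0>0$ and $\Lambda$, depending
only on $m$ and $p$, such that \eqref{P} with $\kappa\le\kappa_0$ implies
\eqref{eq:eta} and \eqref{eq:nu} for all $N\ge1$, $t\in[0,t_0]$ and $f:S\to\R$.
\end{thm}

For small $\kappa$, the particles are almost as accurate as $N$ independent
samples from $\mu_t$, at all times and for every $N$.

\begin{coroll}\label{cor}
Let $p>2$. Assume \eqref{LS}, or \eqref{P} with $\kappa\le\kappa_0(p)$. Then,
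with $\Lambda=C_p\exp(C_p\kappa^2)$, for all $N\ge1$, $t\in[0,t_0]$ and
$f:S\to\R$,
\begin{align*}
\big|\E[\eta_t^N(f)]-\mu_t(f)\big|&\le\Lambda\kappa\,N^{-1}\|f\|_{p,t},\\
\Big|N\,\E\big[|\eta_t^N(f)-\mu_t(f)|^2\big]-\var_{\mu_t}(f)\Big|
&\le\Lambda\kappa\,\|f\|_{p,t}^2 .
\end{align*}
\end{coroll}

Both results are proved in Section \ref{sec:upper}.

\subsection{Lower bounds}\label{sec:cube}
Consider the following \emph{cube model}. Let $S=\{0,1\}^d$ and $t_0=1$, and let
$\mu_t$ be the product of $d$ Bernoulli laws with mean $m_t=e^t/(1+e^t)$. Thus
$H_t(x)=dm_t-\sum_kx_k$. Under $\L_t$, each coordinate is redrawn from its
Bernoulli law at rate one. The intensity is a constant $\lambda\ge1$.

A Bernoulli law with mean $m$ satisfies
$\ent(f^2)\le\frac{\log(m/(1-m))}{2m-1}\var(f)$, and this inequality tensorizes,
see \cite{DSC}. For $m=m_t$ the factor is $t/\tanh(t/2)\le4$. Together with
Hoeffding's lemma, this shows that \eqref{LS} holds with
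\[
a_t=\lambda/2,\qquad \kappa=\sqrt d/\lambda,\qquad D_1\le Cd/\lambda .
\]

\begin{thm}\label{thm:lower}
There are absolute constants $c_1,\kappa_1>0$ such that the following holds in
the cube model, with $\kappa=\sqrt d/\lambda$.
\begin{itemize}
\item[(i)] For all $N\ge1$ and $p\ge2$,
\[
\varepsilon_1^{N,p}\ge\max\Big(\frac1N,\ \exp\Big(\frac{d}{200\lambda N}\Big)-1\Big).
\]
\item[(ii)] If $N\le\exp(\kappa^2/200)$, then
$\E[W_t^{1/2}]\le\exp(-\kappa^2/400)$ for all $t\in[1/\lambda,1]$. If in
addition $\kappa\ge\kappa_1$, there are a time $s\le1/\lambda$ and a set
$F\subset S$ such that
\[
\E[\eta_s^N(F)]-\mu_s(F)\ge c_1 .
\]
\end{itemize}
\end{thm}

The proof is given in Section \ref{sec:lower}. By (ii), the factor
$\exp(C\kappa^2)$ in \eqref{eq:eta} cannot be replaced by $\exp(o(\kappa^2))$,
even for indicator functions. By (i), the exponent in \eqref{eq:nu} has the
correct order in this model for all $N$ and all $\lambda\ge\sqrt d$.

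\begin{rmk}
The bound \eqref{eq:eta} is false for $m=p=2$. Take $N=1$ and $\lambda=\sqrt d$
in the cube model, so that $\kappa=1$. The coordinates of $X_1^1$ are
independent with mean $m_1-\delta$, where
$\delta=\int_0^1e^{-\lambda(1-s)}m_s'\,ds\ge1/(10\lambda)$. The function
$f=\mu_1(0)^{-1/2}1_{\{0\}}$ has $\|f\|_{2,1}=1$, whereas
$\E[f(X_1^1)^2]\ge(1+\delta)^d\to\infty$ as $d\to\infty$.
\end{rmk}

\subsection{Scope and examples}

\subsection*{Example 1. Moving Gaussians}
In \cite[Example 1]{EM}, $\mu_t$ is a discrete Gaussian measure of width
$\sigma_t$ on an interval of $\Delta$ points, and $\L_t$ is the random walk
Metropolis generator. Time is scaled so that $\omega\le1$. The Poincar\'e
constant is shown there to be at most $30(\sigma_t\vee2)^2$, while $\gamma_t$ is
at least of order $(\Delta/\sigma_t)^2$. Theorem \ref{thm:P} applies as soon as
$\lambda_t\ge30(\sigma_t\vee2)^2/\kappa_0$. This condition involves neither
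$\Delta$ nor $t_0$.

\subsection*{Example 2. Dependence on the dimension}
Let $t_0=1$, $\lambda_t=\lambda$, $\gamma_t\le\gamma$ and $a_t=\lambda/\gamma$.
Suppose first, as in \cite[Example 2]{EM}, that $\mu_t$ is a product of $d$
measures whose logarithmic derivatives have oscillation at most one. Then
\eqref{LS} holds with $\kappa^2=\gamma^2d/(4\lambda^2)$.

The product structure is not essential. Suppose only that
\[
\sum_y\L_t(x,y)(H_t(y)-H_t(x))^2\le d\qquad\text{for all $x$ and $t$}.
\]
Up to a constant, this holds when a system of $d$ spins with bounded local
interactions is tempered using Glauber dynamics. The inequality
$(e^{z/2}-e^{w/2})^2\le(z-w)^2(e^z+e^w)/8$ gives
$\ent_{\mu_t}(e^{\xi H_t})\le\frac14\gamma d\xi^2\mu_t(e^{\xi H_t})$. Herbst's
argument then yields \eqref{LS} with $\kappa^2=\gamma^3d/(2\lambda^2)$.

In both cases, fix $\gamma$ and $p>2$ and take $\lambda=\sqrt d$. Following
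\cite{EM}, we measure the effort by the number $N\lambda d$ of coordinate
updates. For a mean square error $\alpha\le1$ on the unit ball of $L^p$, at all
times $t\le1$, the following orders suffice:
\[
\begin{array}{l|ccc}
 & \lambda & N & \text{effort}\\ \hline
\nu_t^N,\text{ by \cite{EM}} & d & d/\alpha & d^3/\alpha\\
\nu_t^N,\text{ by \eqref{eq:nu}} & \sqrt d & \sqrt d/\alpha & d^2/\alpha\\
\eta_t^N,\text{ by \eqref{eq:eta}} & \sqrt d & 1/\alpha & d^{3/2}/\alpha
\end{array}
\]
In the cube model, Theorem \ref{thm:lower}(i) shows that
$\varepsilon_1^{N,p}\le\alpha$ forces $N\lambda d\ge d^2/(200\alpha)$. So the
effort in the second line is optimal. For $\eta_t^N$, let $N(\alpha)$ be the
smallest number of particles that achieves the error $\alpha$ in this model. The
error at time $0$ shows that $N(\alpha)\ge1/\alpha$. Theorems \ref{thm:LS} and
\ref{thm:lower}(ii) therefore give
\[
\log N(\alpha)\asymp\frac d{\lambda^2}+\log\frac1\alpha
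\qquad\text{for all }d\ge1,\ \lambda\ge1,\ \alpha\le c_1^2/2,
\]
with constants depending only on $p$. They also show that the error $\alpha$
requires $\lambda\ge c\sqrt{d/\log N}$. Hence, for this particle system, the
effort in the third line is optimal up to a factor $\sqrt{\log(1/\alpha)}$.

\subsection{Open problems}
1) Our assumptions are global. We do not know an analogue of Theorem
\ref{thm:LS} for the disconnected state spaces of \cite[Theorem 2.10]{EM}.

\smallskip\noindent
2) The best constant in front of $\kappa^2$ is not determined here, even for the
cube model.

\section{Estimates for the Feynman--Kac propagators}\label{sec:prop}

In Sections \ref{sec:prop}--\ref{sec:upper} we use $\int_0^ta_s\,ds$ as the time
variable. This replaces $\lambda_t\L_t$ and $H_t$ by $\lambda_t\L_t/a_t$ and
$H_t/a_t$. It only reparametrizes $X_t$, $W_t$ and $D_t$, and it does not change
$\kappa$. After absorbing the intensity into the generator, we may thus assume
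that
\[
a_t=\lambda_t=1 .
\]
From now on $\Lambda$ denotes a quantity $C\exp(C\kappa^2)$, where $C\ge1$
depends only on the integrability exponents involved and may change from line to
line. In particular $\kappa\le\Lambda$. Statements made under \eqref{P} are
understood for $\kappa$ below a positive threshold that depends only on these
exponents. Each proof uses finitely many exponents. If no assumption is
specified, either \eqref{LS} or \eqref{P} may be assumed. In both cases
\begin{equation}\label{eq:H}
\|H_t\|_{r,t}\le C_r\kappa,\qquad \mu_t(e^{r|H_t|})\le\Lambda
\qquad(1\le r<\infty).
\end{equation}
We omit time indices when there is no ambiguity.

For $s\le t$, define $q_{s,t}f$ by
\begin{equation}\label{eq:back}
-\partial_sq_{s,t}f=\L_sq_{s,t}f-H_sq_{s,t}f,\qquad q_{t,t}f=f .
\end{equation}
Then $q_{s,u}q_{u,t}=q_{s,t}$, and $q_{s,t}$ preserves positivity and strict
positivity by the Feynman--Kac formula. Differentiating in $s$ shows that
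$\mu_s(q_{s,t}f)=\mu_t(f)$. Thus $q_{s,t}$ maps centered functions to centered
functions and is a contraction from $L^1(\mu_t)$ to $L^1(\mu_s)$.

We will often use the entropy inequality
\begin{equation}\label{eq:entropy}
\sigma(\varphi)\le\sigma\big(\log(\sigma/\pi)\big)+\log\pi(e^\varphi)
\end{equation}
for strictly positive probability measures $\sigma$ and $\pi$. For $u>0$ and any
$r\ne0$ we write $\|u\|_r=\mu(u^r)^{1/r}$. This expression extends continuously
to $r=0$.

\begin{lemma}\label{lem:elem}
Let $u>0$, $r\notin\{0,1\}$ and $v=(u/\|u\|_r)^{r/2}$, so that $\mu(v^2)=1$.
Then
\begin{equation}\label{eq:SV}
\frac1{1-r}\,\frac{\mu(u^{r-1}\L u)}{\mu(u^r)}\ge\frac4{r^2}\,\EE(v).
\end{equation}
If $r\ge2$, $\mu(u)=1$ and $y=\log\|u\|_r$, then
\begin{equation}\label{eq:elem}
\frac{\mu(u^{r-1}\L u)}{\mu(u^r)}\le-\frac2r\,\EE(v),\qquad
\ent_\mu(v^2)\ge y,\qquad \var_\mu(v)\ge1-e^{-y}.
\end{equation}
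\end{lemma}

\begin{proof}
The first claim is the Stroock--Varopoulos inequality. The Cauchy--Schwarz
inequality for $\int_w^z\zeta^{r/2-1}d\zeta$ gives
\[
\frac4{r^2}(z^{r/2}-w^{r/2})^2\le\frac{(z-w)(z^{r-1}-w^{r-1})}{r-1}
\qquad(w,z>0),
\]
and \eqref{eq:SV} follows by detailed balance. For $r\ge2$ we have
$4(r-1)/r^2\ge2/r$, which gives the first part of \eqref{eq:elem}. Jensen's
inequality for the measure $v^2\mu$ gives
$-y=\log\mu(v^{2/r})\ge-(1-1/r)\ent_\mu(v^2)$. Finally
$\|u\|_{r/2}\le\|u\|_r^{(r-2)/(r-1)}$ by H\"older's inequality, so that
$\mu(v)^2\le e^{-ry/(r-1)}\le e^{-y}$.
\end{proof}

The next two propositions use Gross's differentiation of norms \cite{Gro}, which
was applied to $q_{s,t}$ in \cite{EM0}. Let $f>0$ and $u=q_{t-\tau,t}f$. Let
$r=r(\tau)\ne0$ be differentiable, and define $v$ as in Lemma \ref{lem:elem}
with $\mu=\mu_{t-\tau}$. Since $\partial_\tau u=\L u-Hu$ and
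$\partial_\tau\mu=H\mu$, we have
\begin{equation}\label{eq:gross}
\frac d{d\tau}\log\|u\|_{r}
=\frac{r'}{r^2}\ent_\mu(v^2)+\frac{\mu(u^{r-1}\L u)}{\mu(u^r)}
+\frac{1-r}r\,\mu(Hv^2).
\end{equation}

\begin{prop}\label{prop:upper}
Let $r\ge2$, $s\le t$ and $f:S\to\R$. Under \eqref{LS},
\begin{equation}\label{eq:upLS}
\|q_{s,t}f\|_{r,s}\le e^{2r^2\kappa^2}\|f\|_{r,t}^{\vartheta}\,\|f\|_{1,t}^{1-\vartheta},
\qquad \vartheta=e^{-(t-s)/(2r)} .
\end{equation}
Under \eqref{P} with $\kappa\le1/(4r)$,
\begin{equation}\label{eq:upP}
\|q_{s,t}f\|_{r,s}\le e^{-(t-s)/r}\|f\|_{r,t}+2\|f\|_{1,t}.
\end{equation}
In both cases $\|q_{s,t}f\|_{r,s}\le\Lambda\|f\|_{r,t}$.
\end{prop}

\begin{proof}
By positivity, continuity and homogeneity, we may assume that $f>0$ and
$\mu_t(f)=1$. We use \eqref{eq:gross} with constant $r$ and put
$y(\tau)=\log\|u\|_r$. Under \eqref{LS}, the entropy inequality gives
\[
\frac{1-r}r\mu(Hv^2)\le\frac1{2r}\Big(\ent_\mu(v^2)+\log\mu\big(e^{-2(r-1)H}\big)\Big)
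\le\frac1{2r}\ent_\mu(v^2)+r\kappa^2 .
\]
By \eqref{eq:elem} and $2\EE(v)\ge\ent_\mu(v^2)$, we obtain
$y'\le-y/(2r)+r\kappa^2$. This implies \eqref{eq:upLS}. Under \eqref{P} we have
$|H|\le\kappa\le1/r$, and \eqref{eq:elem} gives
\begin{equation}\label{eq:odeP}
y'\le-\frac2r(1-e^{-y})+\frac1r,\qquad\text{that is,}\qquad
(e^y)'\le\frac{2-e^y}r .
\end{equation}
This implies \eqref{eq:upP}.
\end{proof}

Next we bound $q_{s,t}f$ from below. Reverse hypercontractivity goes back to
Borell \cite{Bor}. For homogeneous Markov chains it was derived from logarithmic
Sobolev inequalities in \cite{MOS}. The following is a version for moving
reference measures.

\begin{prop}\label{prop:reverse}
Assume \eqref{LS}, and let $R\ge1$. If $t-s=\log(2R+2)$, $f\ge0$ and
$\mu_t(f)=1$, then
\begin{equation}\label{eq:rev}
\|1/q_{s,t}f\|_{R,s}\le e^{R\kappa^2}\|f\|_{2,t}^2 .
\end{equation}
Moreover, $\|1/q_{s,t}1\|_{R,s}\le e^{(R+16)\kappa^2}$ for all $s\le t$.
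\end{prop}

\begin{proof}
Let $f>0$, $r_0<1$ and $r(\tau)=1-(1-r_0)e^\tau$, so that $r'=-(1-r)$. When
$r\ne0$, we use \eqref{eq:gross}, \eqref{eq:SV}, \eqref{LS} and
\eqref{eq:entropy} to get
\begin{align*}
\frac d{d\tau}\log\|u\|_r
&\ge\frac{1-r}{r^2}\big(\ent_\mu(v^2)+r\mu(Hv^2)\big)\\
&\ge-\frac{1-r}{r^2}\log\mu(e^{-rH})\ \ge\ \frac{\kappa^2}2\,r' .
\end{align*}
The function $\tau\mapsto\log\|u\|_r$ is also continuous at the time, if there
is one, where $r=0$. Hence
\begin{equation}\label{eq:rev2}
\|q_{s,t}f\|_{r_1,s}\ge e^{-\kappa^2(r_0-r_1)/2}\|f\|_{r_0,t},
\qquad r_1=r(t-s).
\end{equation}
For $r_0=1/2$ and $t-s=\log(2R+2)$ we have $r_1=-R$. H\"older's inequality gives
$\|f\|_{1}^3\le\|f\|_{1/2}\|f\|_2^2$, and \eqref{eq:rev} follows for $f>0$. The
case $f\ge0$ follows by approximation.

If $t-s\le\log(2R+2)$, we apply \eqref{eq:rev2} to $f=1$, choosing
$r_0\in[-R,1/2]$ so that $r_1=-R$. Otherwise we put $s'=s+\log(2R+2)$ and apply
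\eqref{eq:rev} on $[s,s']$ to $f=q_{s',t}1$. This function satisfies
$\|f\|_{2,s'}\le e^{8\kappa^2}$ by \eqref{eq:upLS}.
\end{proof}

\begin{prop}\label{prop:decay}
Let $1<r<\infty$, $s\le t$ and $\mu_t(f)=0$. Then
\begin{equation}\label{eq:decay}
\|q_{s,t}f\|_{r,s}\le\Lambda e^{-(t-s)/\Lambda}\|f\|_{r,t}.
\end{equation}
Under \eqref{P} with $r\ge2$ and $\kappa\le1/(4r)$, the right side can be
replaced by $5e^{-(t-s)/(2r)}\|f\|_{r,t}$.
\end{prop}

\begin{proof}
Assume first \eqref{LS} and $r\ge2$. We combine two norms, as in the proof of
Harris' theorem by Hairer and Mattingly \cite{HM}. Let $T=2r\log2$ and
$K=e^{4r^2\kappa^2}$, and for $t\ge T$ write $Q=q_{t-T,t}$. By \eqref{eq:upLS}
with $\vartheta=1/2$,
\begin{equation}\label{eq:LY}
\|Qf\|_r\le\tfrac14\|f\|_r+K\|f\|_1 .
\end{equation}
We claim that for centered $f\neq0$,
\begin{equation}\label{eq:overlap}
\|Qf\|_1\le\Big(1-\frac{e^{-\kappa^2}\|f\|_1^2}{4\|f\|_2^2}\Big)\|f\|_1 .
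\end{equation}
To see this, normalize $f$ so that $\mu_t(f^+)=\mu_t(f^-)=1$, and let
$u_\pm=q_{t-\log4,t}f^\pm$. Jensen's inequality and \eqref{eq:rev} with $R=1$
give
\[
\mu(u_+\wedge u_-)\ge\frac1{\mu(1/u_+)+\mu(1/u_-)}
\ge\frac{e^{-\kappa^2}}{\|f\|_2^2}.
\]
Since $T\ge\log4$, we have $\|Qf\|_1\le\|u_+-u_-\|_1=2-2\mu(u_+\wedge u_-)$.
This proves \eqref{eq:overlap}.

Now set $\delta=e^{-\kappa^2}/(64K^2)$, $\zeta=\delta/(2K)$ and
$\|f\|_*=\|f\|_1+\zeta\|f\|_r$. If $\|f\|_r\ge4K\|f\|_1$, then
$\|Qf\|_r\le\|f\|_r/2$ and $\|f\|_*\le\|f\|_r$. Therefore
\[
\|Qf\|_*\le\|f\|_*-\tfrac\zeta2\|f\|_r\le(1-\zeta/2)\|f\|_* .
\]
If $\|f\|_r<4K\|f\|_1$, then \eqref{eq:LY} and \eqref{eq:overlap} give
\[
\|Qf\|_*\le(1-\delta+\zeta K)\|f\|_1+\tfrac\zeta4\|f\|_r\le(1-\zeta/2)\|f\|_* .
\]
We iterate this over intervals of length $T$ and use Proposition
\ref{prop:upper} on the remaining interval. Since
$\zeta\|f\|_r\le\|f\|_*\le2\|f\|_r$ and $1/\zeta\le\Lambda$, we obtain
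\eqref{eq:decay}.

Assume next \eqref{P} and $r\ge2$. For $g_\tau=q_{t-\tau,t}f$ we have
\[
\frac d{d\tau}\mu(g_\tau^2)=-2\EE(g_\tau)-\mu(Hg_\tau^2)\le-\mu(g_\tau^2).
\]
Applying \eqref{eq:upP} on each half of the interval gives
\[
\|g_\tau\|_r\le e^{-\tau/(2r)}\|g_{\tau/2}\|_r+2\|g_{\tau/2}\|_2
\le\big(3e^{-\tau/(2r)}+2e^{-\tau/4}\big)\|f\|_r
\le5e^{-\tau/(2r)}\|f\|_r .
\]

Finally, the operator $f\mapsto q_{s,t}(f-\mu_t(f))$ has norm at most $2$ from
$L^1(\mu_t)$ to $L^1(\mu_s)$. The case $1<r<2$ therefore follows from the case
$r=2$ by the Riesz--Thorin theorem.
\end{proof}

\section{The law of a single particle}\label{sec:one}

We drop the superscript $N$ from $\eta_t^N$ and $\nu_t^N$, and we write
$k_t=\eta_t(H_t)$. Symmetrizing the double sum in \eqref{eq:gen} in $i$ and $j$
gives the identity
\begin{equation}\label{eq:lin}
\L_t^N\eta(f)=\eta(\L_tf-H_tf)+\eta(H_t)\eta(f)
\end{equation}
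for the empirical measure $\eta$ of a configuration, cf.\ \cite[Lemma 3.1]{EM}.

For $\theta\in\{0,2\}$, let $\P_t^\theta$ be the probability measure with
density $W_t^\theta/\E[W_t^\theta]$ with respect to $\P$. The particles are
exchangeable under $\P_t^\theta$. We denote the law of $X_t^1$ under
$\P_t^\theta$ by $\pi_t^\theta=\rho_t^\theta\mu_t$. It is strictly positive, and
$\rho_0^\theta=1$.

The next bound does not depend on $N$ or $t$. Estimates of this kind for a
single diffusion without interaction can be found in \cite{VW,XZZ}. The point
here is that the interaction can be controlled by the one-particle law alone,
with no information on the correlations between particles.

\begin{prop}\label{prop:one}
Let $r\ge2$ and $\theta\in\{0,2\}$. Under \eqref{LS} we have
$\|\rho_t^\theta\|_{r,t}\le\exp(64r^2\kappa^2)$. Under \eqref{P} with
$\kappa\le1/(4r)$ we have $\|\rho_t^\theta\|_{r,t}\le2$.
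\end{prop}

\begin{proof}
We omit the superscript $\theta$ on $\pi$ and $\rho$. By \eqref{eq:lin} and
$dW_t=-k_tW_t\,dt$,
\[
\frac d{dt}\E\big[W_t^\theta\eta_t(f)\big]
=\E\Big[W_t^\theta\big(\eta_t(\L_tf-H_tf)+(1-\theta)k_t\eta_t(f)\big)\Big].
\]
Define
\[
b_t(x)=\E_t^\theta[k_t\mid X_t^1=x],\qquad c_t=(1-\theta)b_t+\theta\,\pi_t(H_t).
\]
The quotient rule and exchangeability give
\begin{equation}\label{eq:pi}
\frac d{dt}\pi_t(f)=\pi_t(\L_tf-H_tf+c_tf).
\end{equation}
By detailed balance and $\partial_t\mu_t=-H_t\mu_t$, this means that
$\partial_t\rho_t=\L_t\rho_t+c_t\rho_t$. Jensen's inequality, used twice, shows
that
\begin{equation}\label{eq:convex}
\pi_t(\Phi(b_t))\le\E_t^\theta[\Phi(k_t)]\le\pi_t(\Phi(H_t))
\qquad\text{for every convex }\Phi .
\end{equation}

Let $y=\log\|\rho_t\|_{r,t}$ and $v=(e^{-y}\rho_t)^{r/2}$. Then $y(0)=0$, and
\eqref{eq:elem} gives
\begin{equation}\label{eq:y}
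y'\le-\frac2r\EE(v)+(1-\theta)\mu(bv^2)+\theta\,\pi(H)-\frac1r\mu(Hv^2).
\end{equation}
Under \eqref{P}, the last three terms add up to at most $4\kappa\le1/r$. So
\eqref{eq:odeP} holds, and $e^y\le2$.

Now assume \eqref{LS}. By \eqref{eq:convex} and the Cauchy--Schwarz inequality,
for every $\xi\in\R$,
\begin{equation}\label{eq:mgf}
\log\pi(e^{\xi b})\le\log\pi(e^{\xi H})
\le\log\|\rho\|_2+\tfrac12\log\mu(e^{2\xi H})\le y+\xi^2\kappa^2 .
\end{equation}
Since $\rho=e^yv^{2/r}$, the relative entropy of $v^2\mu$ with respect to $\pi$
equals
\[
\mu\big(v^2\log(v^2/\rho)\big)=(1-1/r)\ent_\mu(v^2)-y .
\]
We apply \eqref{eq:entropy} with reference measure $\pi$. The two terms $\pm y$
cancel, and we get
\[
\xi\,\mu(bv^2)\le\ent_\mu(v^2)+\xi^2\kappa^2 .
\]
The same upper bound holds for $\xi\,\pi(H)$, by Jensen's inequality,
\eqref{eq:mgf} and $y\le\ent_\mu(v^2)$. It also holds for $\xi\,\mu(Hv^2)$, by
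\eqref{eq:entropy} with reference measure $\mu$. Taking $\xi=\pm8r$, we find
\[
\max\big(|\mu(bv^2)|,\ |\pi(H)|,\ |\mu(Hv^2)|\big)
\le\frac1{8r}\ent_\mu(v^2)+8r\kappa^2 .
\]
Since $|1-\theta|+\theta+1/r\le4$, we deduce from \eqref{eq:y} that
\[
y'\le-\frac1{2r}\ent_\mu(v^2)+32r\kappa^2\le-\frac y{2r}+32r\kappa^2 .
\]
Hence $y\le64r^2\kappa^2$.
\end{proof}

\begin{lemma}\label{lem:holder}
Let $1\le m<p<\infty$, $\theta\in\{0,2\}$ and $f:S\to\R$. Then
\begin{gather}
\|\eta_t(f)\|_{L^m(\P_t^\theta)}\le\|f(X_t^1)\|_{L^m(\P_t^\theta)}
\le\Lambda\|f\|_{p,t},\label{eq:holder}\\
|\pi_t^\theta(f)-\mu_t(f)|\le\Lambda\kappa\|f\|_{p,t}.\label{eq:close}
\end{gather}
\end{lemma}

\begin{proof}
The first line follows from the inequalities of Minkowski and H\"older and from
Proposition \ref{prop:one} with $r=\max(2,p/(p-m))$. For the second line we may
assume that $\mu_t(f)=0$. Let $g_s=q_{s,t}f$. By \eqref{eq:back} and
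\eqref{eq:pi},
\[
\pi_t^\theta(f)=\int_0^t\pi_s^\theta(c_sg_s)\,ds .
\]
By \eqref{eq:convex}, \eqref{eq:holder} and \eqref{eq:H}, we have
$\|c_s\|_{L^R(\pi_s^\theta)}\le3\|H_s\|_{L^R(\pi_s^\theta)}\le\Lambda\kappa$ for
any fixed $R\in[1,\infty)$. H\"older's inequality and \eqref{eq:holder} then
give $|\pi_s^\theta(c_sg_s)|\le\Lambda\kappa\|g_s\|_{p,s}$. It remains to
integrate, using \eqref{eq:decay}.
\end{proof}

\section{Proofs of Theorems \ref{thm:LS} and \ref{thm:P}}\label{sec:upper}

We use the martingales of \cite{DMM,EM}, but split them into the contributions
of the individual particles. Given $t$ and $f$, let $g_s=q_{s,t}f$ and
\[
\beta_s^i=(H_sg_s)(X_s^i)+\frac1N\sum_{j=1}^N
\big(H_s(X_s^i)-H_s(X_s^j)\big)^+\big(g_s(X_s^j)-g_s(X_s^i)\big).
\]
By \eqref{eq:gen} and \eqref{eq:back}, the processes
\begin{equation}\label{eq:M}
M_s^i=g_s(X_s^i)-g_0(X_0^i)-\int_0^s\beta_u^i\,du,\qquad s\in[0,t],
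\end{equation}
are bounded martingales of finite variation. Only one particle jumps at a time,
so $[M^i,M^j]=0$ for $i\ne j$. By \eqref{eq:lin},
\begin{equation}\label{eq:avg}
\frac1N\sum_{i=1}^N\beta_s^i=k_s\,\eta_s(g_s).
\end{equation}
For $1\le m<p$ and $\theta\in\{0,2\}$, H\"older's inequality, \eqref{eq:holder}
and \eqref{eq:H} show that every product $H_s(X_s^i)g_s(X_s^j)$ has norm at most
$\Lambda\kappa\|g_s\|_{p,s}$ in $L^m(\P_s^\theta)$. Therefore
\begin{equation}\label{eq:beta}
\|\beta_s^i\|_{L^m(\P_s^\theta)}+\|k_sg_s(X_s^i)\|_{L^m(\P_s^\theta)}
\le\Lambda\kappa\|g_s\|_{p,s}.
\end{equation}

We first bound the error made during one unit of time.

\begin{lemma}\label{lem:local}
Let $2\le m<p<\infty$ and $0\le t-s\le1$. For $f:S\to\R$ set
\[
\Delta_{s,t}(f)=\eta_t(f)-\frac{W_s}{W_t}\,\eta_s(q_{s,t}f).
\]
Then $\nr{\Delta_{s,t}(f)}{m}\le\Lambda N^{-1/2}\|f\|_{p,t}$.
\end{lemma}

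\begin{proof}
Fix $\ell\in(m,p)$. For $u\in[s,t]$, equations \eqref{eq:M}, \eqref{eq:holder},
\eqref{eq:beta} and Proposition \ref{prop:upper} give
$\nr{M_u^i-M_s^i}{\ell}\le\Lambda\|f\|_{p,t}$. Let
$Y_u=N^{-1}\sum_i(M_u^i-M_s^i)$. We apply the Burkholder--Davis--Gundy
inequalities in both directions, together with Doob's inequality, and obtain
\begin{align*}
\nr{Y_u}{\ell}^2&\le\frac{C}{N^2}\sum_{i=1}^N\nr{[M^i]_u-[M^i]_s}{\ell/2}\\
&\le\frac{C}{N^2}\sum_{i=1}^N\nr{M_u^i-M_s^i}{\ell}^2
\le\frac\Lambda N\|f\|_{p,t}^2 .
\end{align*}
By \eqref{eq:M} and \eqref{eq:avg},
$\eta_u(g_u)=\eta_s(g_s)+\int_s^uk_w\eta_w(g_w)\,dw+Y_u$. Solving this linear
equation path by path gives
\[
\Delta_{s,t}(f)=Y_t+\int_s^tk_u\,\frac{W_u}{W_t}\,Y_u\,du .
\]
Since $t-u\le1$, Jensen's inequality yields
\[
(W_u/W_t)^R\le\frac1{t-u}\int_u^t\eta_w\big(e^{R|H_w|}\big)\,dw .
\]
By \eqref{eq:holder} and \eqref{eq:H}, both $W_u/W_t$ and $k_u$ thus have norm
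at most $\Lambda$ in $L^R(\P)$, for any fixed $R<\infty$. The claim follows from
H\"older's inequality with $1/m=1/\ell+2/R$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:eta}]
We may assume that $\mu_t(f)=0$. Let $g_s=q_{s,t}f$ and $n=\lceil t\rceil$. Put
$s_0=0$, and $s_j=t-(n-j)$ for $1\le j\le n$. Fix $\ell\in(m,p)$. The initial
particles are independent and $\mu_0(g_0)=0$, so the Marcinkiewicz--Zygmund
inequality gives
\begin{equation}\label{eq:init}
\nr{\eta_0(g_0)}{\ell}\le CN^{-1/2}\|g_0\|_{p,0}.
\end{equation}

Under \eqref{P} we have $W_s/W_u\le e^{\kappa(u-s)}$ for $s\le u$. Iterating
Lemma \ref{lem:local} gives
\[
\nr{\eta_t(f)}{m}\le\frac\Lambda{\sqrt N}\sum_{j=0}^ne^{\kappa(t-s_j)}\|g_{s_j}\|_{p,s_j}.
\]
For $\kappa\le1/(4p)$, Proposition \ref{prop:decay} bounds the $j$-th term of
the sum by $5e^{-(t-s_j)/(4p)}\|f\|_{p,t}$. This proves \eqref{eq:eta} under
\eqref{P}.

Under \eqref{LS}, the weights may grow faster than $g_s$ decays. We eliminate
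them by the classical telescoping decomposition along the normalized flow, see
\cite{DM}. Let $h_s=q_{s,t}1$ and
\[
\Psi_s=\eta_s(g_s)/\eta_s(h_s),
\]
so that $\Psi_t=\eta_t(f)$. For $s=s_{j-1}$ and $u=s_j$, the definition of
$\Delta_{s,u}$ gives
\begin{equation}\label{eq:tele}
\Psi_u-\Psi_s=\frac{\Delta_{s,u}(g_u)-\Psi_s\,\Delta_{s,u}(h_u)}{\eta_u(h_u)} .
\end{equation}
We have $1/\eta_u(h_u)\le\eta_u(1/h_u)$. So for any fixed $R\in[2,\infty)$,
\eqref{eq:holder} and Proposition \ref{prop:reverse} show that, at all times
$u\le t$,
\begin{equation}\label{eq:denom}
\nr{1/\eta_u(h_u)}{R}\le\Lambda .
\end{equation}
Combining this with \eqref{eq:holder} for an exponent between $\ell$ and $p$, we
get $\nr{\Psi_s}{\ell}\le\Lambda\|g_s\|_{p,s}$. Moreover, Lemma \ref{lem:local}
and Proposition \ref{prop:upper} give
\[
\nr{\Delta_{s,u}(g_u)}{\ell}\le\frac\Lambda{\sqrt N}\|g_u\|_{p,u},\qquad
\nr{\Delta_{s,u}(h_u)}{R}\le\frac\Lambda{\sqrt N}\|h_u\|_{2R,u}\le\frac\Lambda{\sqrt N}.
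\]
H\"older's inequality with $1/m=1/\ell+2/R$, applied to \eqref{eq:tele}, now
yields
\[
\nr{\Psi_u-\Psi_s}{m}\le\Lambda N^{-1/2}\big(\|g_s\|_{p,s}+\|g_u\|_{p,u}\big).
\]
By \eqref{eq:init} and \eqref{eq:denom} we also have
$\nr{\Psi_0}{m}\le\Lambda N^{-1/2}\|g_0\|_{p,0}$. Finally,
$\sum_{j=0}^n\|g_{s_j}\|_{p,s_j}\le\Lambda\|f\|_{p,t}$ by \eqref{eq:decay}.
Summing over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of \eqref{eq:nu}]
Set $J_t=\sup_{s\le t}\E[W_s^2]$. For any $f$, the product rule and
\eqref{eq:M} give, for $u\le t$,
\[
U_u^i:=g_0(X_0^i)+\int_0^uW_s\,dM_s^i
=W_ug_u(X_u^i)-\int_0^uW_s\big(\beta_s^i-k_sg_s(X_s^i)\big)\,ds .
\]
By \eqref{eq:avg}, we have $\nu_u(g_u)=N^{-1}\sum_iU_u^i$. In particular,
$u\mapsto\nu_u(q_{u,t}f)$ is a martingale with mean $\mu_t(f)$.

\emph{Step 1: centered functions.} Let $\mu_t(f)=0$. The initial values $U_0^i$
are independent and centered, and $[U^i,U^j]=0$ for $i\ne j$. Hence the $U_t^i$
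are orthogonal, and $N\,\E[\nu_t(f)^2]=\E[(U_t^1)^2]$. By \eqref{eq:beta} with
$\theta=2$ and by \eqref{eq:decay},
\[
\nr{U_t^1-W_tf(X_t^1)}{2}\le\Lambda\kappa J_t^{1/2}\int_0^t\|g_s\|_{p,s}\,ds
\le\Lambda\kappa J_t^{1/2}\|f\|_{p,t}.
\]
By \eqref{eq:close}, applied to $f^2$ with the exponent $p/2>1$,
\[
\E[W_t^2f(X_t^1)^2]\le J_t\big(\|f\|_{2,t}^2+\Lambda\kappa\|f\|_{p,t}^2\big).
\]
Together these estimates give, for every $p>2$,
\begin{equation}\label{eq:centered}
N\,\E[\nu_t(f)^2]\le J_t\big(\|f\|_{2,t}^2+\Lambda\kappa\|f\|_{p,t}^2\big).
\end{equation}

\emph{Step 2: the total mass.} Let again $\mu_t(f)=0$. Since
$dW_s=-\nu_s(H_s)\,ds$ and $\nu_s(g_s)$ is a centered martingale,
\[
\E[W_t\nu_t(f)]=-\int_0^t\E[\nu_s(H_s)\nu_s(g_s)]\,ds .
\]
Both $H_s$ and $g_s$ are centered under $\mu_s$. The Cauchy--Schwarz inequality,
\eqref{eq:centered} and \eqref{eq:decay} therefore give
\begin{equation}\label{eq:cross}
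|\E[W_t\nu_t(f)]|\le\frac\Lambda NJ_t\,\|f\|_{p,t}
\int_0^te^{-(t-s)/\Lambda}\|H_s\|_{3,s}\,ds .
\end{equation}
We take $f=H_t$ and $p=3$, and obtain
\[
\frac d{dt}\E[W_t^2]=-2\,\E[W_t\nu_t(H_t)]\le\frac\Lambda NJ_t\psi_t,
\qquad
\psi_t:=\int_0^te^{-(t-s)/\Lambda}\|H_s\|_{3,s}\|H_t\|_{3,t}\,ds .
\]
Thus $J_t\le1+\Lambda N^{-1}\int_0^tJ_s\psi_s\,ds$. The inequality
$2xy\le x^2+y^2$ shows that $\int_0^t\psi_s\,ds\le\Lambda D_t$. By Gronwall's
lemma,
\[
J_t\le\exp(\Lambda D_t/N).
\]

\emph{Step 3: general functions.} Let $\|f\|_{p,t}\le1$ and
$\bar f=f-\mu_t(f)$. Then
\[
\nu_t(f)-\mu_t(f)=\nu_t(\bar f)+\mu_t(f)(W_t-1),
\]
where $|\mu_t(f)|\le1$, $\|\bar f\|_{2,t}\le1$ and $\|\bar f\|_{p,t}\le2$. We
expand the square and use $\E[\nu_t(\bar f)]=0$ and $\E[W_t]=1$. By
\eqref{eq:cross} and \eqref{eq:H}, the mixed term is at most
$\Lambda\kappa J_t/N$. With \eqref{eq:centered} we conclude that
\[
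\E\big[|\nu_t(f)-\mu_t(f)|^2\big]\le J_t\Big(1+\frac{1+\Lambda\kappa}N\Big)-1
\le\exp\Big(\frac{1+\Lambda\kappa+\Lambda D_t}N\Big)-1 .
\]
The right side is nondecreasing in $t$. This proves \eqref{eq:nu} and completes
the proofs of Theorems \ref{thm:LS} and \ref{thm:P}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
We may assume that $\mu_t(f)=0$ and $\|f\|_{p,t}=1$. Let
$V^i=g_0(X_0^i)+M_t^i$. These variables are centered, orthogonal and identically
distributed. By \eqref{eq:M} and \eqref{eq:avg},
\[
\eta_t(f)=\frac1N\sum_{i=1}^NV^i+I,\qquad
I=\int_0^t\eta_s(H_s)\,\eta_s(g_s)\,ds .
\]
Choose $m\in(2,p)$ and $R$ with $1/m+1/R=1/2$. We apply \eqref{eq:eta} to $g_s$
with exponents $(m,p)$, and to $H_s$ with exponents $(R,2R)$. By \eqref{eq:H}
and \eqref{eq:decay}, this gives $\nr{I}{2}\le\Lambda\kappa/N$. The bound on the
bias follows.

By \eqref{eq:beta} and \eqref{eq:decay} we have
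$\nr{V^1-f(X_t^1)}{2}\le\Lambda\kappa$. Hence $\sqrt N\nr{\eta_t(f)}{2}$ and
$\nr{f(X_t^1)}{2}$ differ by at most $\Lambda\kappa$. Both are at most
$\Lambda$, so their squares also differ by at most $\Lambda\kappa$. Finally,
$|\E[f(X_t^1)^2]-\mu_t(f^2)|\le\Lambda\kappa$ by \eqref{eq:close}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We return to the time variable of Section \ref{sec:cube}, so that
\eqref{eq:back} holds with $\lambda\L_s$ in place of $\L_s$. For $s\in[0,1]$ we
have $1/2\le m_s\le3/4$ and $m_s'=m_s(1-m_s)\ge1/6$.

Fix $t\le1$, and let $h_s=q_{s,t}1$. By detailed balance, the probability
measures $\sigma_s=h_s\mu_s$ solve $-\partial_s\sigma_s=\lambda\sigma_s\L_s$
with $\sigma_t=\mu_t$. Hence $\sigma_s$ is a product of Bernoulli laws. Writing
their mean as $m_s+\delta_s$, we have $-\delta_s'=m_s'-\lambda\delta_s$ and
$\delta_t=0$. Therefore
\begin{equation}\label{eq:delta}
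\delta_s=\int_s^te^{-\lambda(u-s)}m_u'\,du\ge\frac{1-e^{-\lambda(t-s)}}{6\lambda}.
\end{equation}
Recall that $s\mapsto\nu_s(h_s)$ is a martingale with terminal value $W_t$.

\begin{proof}[Proof of (i)]
At time $0$, the function $f(x)=2x_1-1$ has mean square error $1/N$. For the
second bound, take $t=1$ and $s\le1/2$. Then $\delta_s\ge1/(16\lambda)$ by
\eqref{eq:delta}. The function $m\mapsto\log(m/(1-m))$ has derivative at least
$4$. So flipping one coordinate of $x$ changes $\log h_s(x)$ by at least
$1/(4\lambda)$ in absolute value, and it changes $h_s(x)$ by at least
$h_s(x)/(5\lambda)$. Each coordinate of each particle flips at rate at least
$\lambda/4$.

Let $G(s)=\E[\nu_s(h_s)^2]$. Keeping only these flips in the quadratic variation
of $\nu_s(h_s)$, we obtain for $s\le1/2$
\[
G'(s)\ge\E\Big[\frac{W_s^2}{N^2}\sum_{i=1}^N\frac{d\lambda}4\,
\frac{h_s(X_s^i)^2}{25\lambda^2}\Big]
=\frac d{100\lambda N}\,\E\big[W_s^2\eta_s(h_s^2)\big]
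\ge\frac d{100\lambda N}\,G(s).
\]
Since $G(0)\ge1$ and $G$ is nondecreasing, it follows that
$\E[W_1^2]=G(1)\ge\exp(d/(200\lambda N))$. The choice $f=1$ shows that
$\varepsilon_1^{N,p}\ge\E[W_1^2]-1$.
\end{proof}

\begin{proof}[Proof of (ii)]
The initial sample is too small to reach the region that carries $\sigma_0$.
The same mechanism limits importance sampling, see \cite{CD}. Let
$t\ge1/\lambda$, so that $\delta_0\ge1/(10\lambda)$ by \eqref{eq:delta}. Then
\[
\mu_0(h_0^{1/2})=\Big(\frac{\sqrt{1+2\delta_0}+\sqrt{1-2\delta_0}}2\Big)^d
\le\big(1-\delta_0^2/2\big)^d\le e^{-\kappa^2/200}.
\]
By the conditional Jensen inequality and the subadditivity of the square root,
\[
\E[W_t^{1/2}]\le\E\big[\eta_0(h_0)^{1/2}\big]\le N^{1/2}\mu_0(h_0^{1/2})
\le e^{-\kappa^2/400}.
\]
This is the first claim.

Now take $t=1/\lambda$, and let $\pi_s=\rho_s\mu_s$ be the law of $X_s^1$ under
$\P$. By Jensen's inequality,
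\[
\int_0^{1/\lambda}\pi_s(H_s)\,ds=-\E[\log W_t]\ge-2\log\E[W_t^{1/2}]
\ge\frac{\kappa^2}{200}.
\]
Hence there is a time $s\le1/\lambda$ at which
$\pi_s(H_s)\ge z:=\kappa\sqrt d/200$. Let $F=\{H_s\ge z/2\}$. Hoeffding's
inequality gives
\[
\mu_s(F)\le\exp\big(-z^2/(2d)\big)=\exp(-\kappa^2/80000).
\]

It remains to bound $\pi_s(F)$ from below. Integrating the bound
$\mu_s(e^{\xi H_s})\le e^{d\xi^2/8}$ against a centered Gaussian law of variance
$2/d$ in $\xi$ gives $\mu_s(e^{H_s^2/d})\le\sqrt2$. By Proposition
\ref{prop:one} with $r=2$, we obtain for $\kappa\ge1$
\[
\frac{\pi_s(H_s^2)}{2d}\le\log\pi_s\big(e^{H_s^2/(2d)}\big)
\le\log\|\rho_s\|_{2,s}+\tfrac12\log\sqrt2\le257\kappa^2 .
\]
Since $z\le\pi_s(H_s)\le z/2+\big(\pi_s(H_s^2)\,\pi_s(F)\big)^{1/2}$, it follows
that
\[
\E[\eta_s(F)]=\pi_s(F)\ge\frac{z^2}{4\cdot514\,\kappa^2d}
=\frac1{2056\cdot200^2}=:2c_1 .
\]
To finish, choose $\kappa_1\ge1$ such that $\exp(-\kappa_1^2/80000)\le c_1$.
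\end{proof}

\end{document}
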